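# Unequal Probabilities and the Complexity of the Minmax Multidimensional Knapsack Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minmax multidimensional knapsack problem (MKP) asks for the cheapest stock at $n$ demand points that covers a set of scenarios of prescribed total probability. For fixed $n\ge3$, with at most $k$ scenarios left uncovered, enumeration takes about $k^{n-1}$ steps. We ask whether the best exponent depends on how unequal the probabilities are. We reduce the exponent to $\lceil n/2\rceil$ for equal probabilities. For arbitrary probabilities we reduce it to $(3n-2)/4$, plus $1/(4n-8)$ when $n$ is odd. We prove that both exponents are optimal for pure dynamic programs, that is, $(\min,+)$ circuits whose inputs are integer linear forms in the demands. In this model we also determine the exponent for every intermediate precision of the probabilities.

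**Keywords:** knapsack problem; chance constraints; dynamic programming; tropical circuits; enclosing boxes

## 1. INTRODUCTION

We study how the scenario probabilities affect the complexity of the minmax multidimensional knapsack problem (MKP), introduced by Kress, Penn and Polukarov [14]. The input is a family of weighted $n$-dimensional vectors, indexed by a set $S$. The goal is to select a subfamily of weight at least $Q$ whose componentwise maxima have the smallest sum. If at most $k$ vectors can be left out, the enumeration in [14] examines $O(k^n)$ candidates. Any $n-1$ components of a solution determine the best value of the last one, so about $k^{n-1}$ candidates suffice. We know of no smaller exponent of $k$ for the general problem in fixed dimension.

These bounds do not depend on the form of the distribution. Yet the experiments in [14] use equally likely scenarios, whereas the motivating application obtains its distribution from experts. Our question is whether the second kind of instance is harder than the first, and by how much.

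To state the answer, fix $n\ge3$ and put

$$
\ell=\lfloor n/2\rfloor,\quad r=\lceil n/2\rceil,\quad \lambda=\frac{\ell-1}{r-1},\quad \rho=\frac{(\ell-1)(r-1)}{n-2},\quad e(n)=r+\lambda\rho. \tag{1}
$$

Thus $e(n)=(3n-2)/4$ for even $n$, and $e(n)=(3n-2)/4+1/(4n-8)$ for odd $n$. We solve every MKP in $O(|S|+k^{e(n)}\log k)$ time. If the weights are integers not exceeding $\Delta$, we solve it in $O(|S|+k^r\Delta^\lambda\log k)$ time. We then show that, for pure dynamic programs, the better of these two bounds has the optimal exponent. In this model the exponent grows linearly with $\log\Delta/\log k$ until $\Delta=k^\rho$, and is constant from there on. Table 1 gives the two extremes.

**Table 1.** The exponent of $k$.

| $n$ | 3 | 4 | 5 | 6 | 8 | 16 |
|---|---|---|---|---|---|---|
| Enumeration | 2 | 3 | 4 | 5 | 7 | 15 |
| Arbitrary probabilities | 2 | 5/2 | 10/3 | 4 | 11/2 | 23/2 |
| Equal probabilities | 2 | 2 | 3 | 3 | 4 | 8 |

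In stochastic programming, the MKP is a chance-constrained problem with a discrete random right-hand side. Such problems are treated through $p$-efficient points by Dentcheva et al. [7], by branch and bound in [4], and through strong integer programming formulations by Luedtke et al. [15]. These methods allow side constraints, but do not provide running-time bounds of the kind sought here.

The closest results are geometric. Chan and Har-Peled [6] find a smallest rectangle containing all but $k$ of $N$ unweighted points in the plane in $O(N+k^2\log k)$ time. The perimeter version of their problem is the special MKP with equal weights and vectors $(a_1,-a_1,a_2,-a_2)$. Our bound for equal weights extends theirs to all MKPs in every fixed dimension. Overmars and Yap [17] and Chan [5] obtain the exponent $n/2$ for measure and depth problems on boxes in $\mathbb R^n$, and Barbay et al. [2] apply this approach to maximum-weight boxes. Those algorithms optimize a single weighted count. They apply to a Lagrangian relaxation of the MKP, but do not enforce its constraint.

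From [6, 17] we take the idea that only a few input points remain undecided once some coordinates are confined to short intervals. Splitting the variables into two halves goes back to Horowitz and Sahni [10]. Our recursion refines one half while coarsening the other, as butterfly algorithms do in numerical analysis [16].

The lower bound uses the circuit model of Jerrum and Snir [11]; see [12, 13] for its role as a model of dynamic programming. Our covering argument adapts that of Gashkov and Sergeev [8]. Constraints on digit prefixes appear in the reductions of Gorbachev and Künnemann [9], and our hashing lemma follows an argument of Pătraşcu and Thorup [18]. The new part is the construction and analysis of MKPs for which these tools give the exact exponent at every precision.

Section 2 fixes the notation. Section 3 presents the algorithms, and Section 4 the lower bound. Section 5 gives two applications, and Section 6 concludes. The Appendix contains the proof of the lower bound.

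## 2. MOTIVATION AND NOTATION

A planner stocks $n$ demand points before learning which scenario $s\in S$ occurs. Scenario $s$ has a demand vector $a^s\in\mathbb R^n$ and a weight $p_s>0$. Given $0<Q\le\sum_s p_s$, a subset $S'\subseteq S$ is *$Q$-feasible* if its weight is at least $Q$. The MKP is

$$
\min\Big\{\sum_{i=1}^n\max_{s\in S'}a_i^s:\ S'\text{ is }Q\text{-feasible}\Big\}.
$$

We do not normalize the weights. Equally likely scenarios correspond to $p_s=1$, and integer weights $p_s\le\Delta$ describe probabilities of limited precision. When the weights are integers, we round $Q$ up to an integer.

Throughout, $k\ge2$ is a given integer such that every $Q$-feasible subset omits at most $k$ scenarios. The parameter called $k$ in [14] is such a bound. The dimension $n\ge3$ is fixed, and implied constants depend on it. We work on a random access machine in which adding, subtracting or comparing input numbers takes unit time. Vectors are compared componentwise, $[m]=\{0,\dots,m-1\}$, and $t^+=\max\{t,0\}$.

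Two points of $[m]^d$ lie on the same *diagonal* if their difference is a multiple of $(1,\dots,1)$. Each diagonal is linearly ordered, and its first point has a zero coordinate. Hence

$$
[m]^d\text{ is the disjoint union of at most }dm^{d-1}\text{ diagonals.} \tag{2}
$$

## 3. THE ALGORITHMS

A preliminary stage replaces the demands by ranks. The main stage then solves a problem on a grid of side $O(k)$. It has two versions, one for integer weights and one for arbitrary weights.

### 3.1. Preliminary Stage

We may assume that $k<|S|$. Let $m$ be the least power of two exceeding $k$. For each $i$, select $k+1$ scenarios with the largest $i$th components, breaking ties arbitrarily. Give them the *levels* $0,1,\dots,k$ in nondecreasing order of that component, and denote these components by $c_i(0)\le\dots\le c_i(k)$. All other scenarios receive level $0$ in coordinate $i$. Put $c_i(t)=c_i(k)$ for $k<t<m$.

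This takes $O(|S|+k\log k)$ time. In each coordinate, a positive level belongs to at most one scenario. Let $t^s\in[m]^n$ be the level vector of scenario $s$, and for $x\in[m]^n$ define

$$
F(x)=\sum_{s:\,t^s\le x}p_s,\qquad c(x)=\sum_{i=1}^n c_i(x_i).
$$

PROPOSITION 3.1: The MKP is equivalent to

$$
\min\{c(x):\ x\in[m]^n,\ F(x)\ge Q\}. \tag{3}
$$

PROOF: If $F(x)\ge Q$, then $\{s:t^s\le x\}$ is $Q$-feasible. Its cost is at most $c(x)$, because $a_i^s\le c_i(t_i^s)$. Conversely, a $Q$-feasible set $S'$ contains one of the $k+1$ scenarios selected for each coordinate. Its cost therefore equals $c(x)$ for $x_i=\max_{s\in S'}t_i^s$, and this $x$ satisfies $F(x)\ge Q$. □

The next fact is a standard form of range searching; compare [3].

PROPOSITION 3.2: After $O(|S|+m^2)$ preprocessing, $F(x)$ can be evaluated in constant time.

PROOF: Merge the scenarios with level vector $0$, leaving $O(m)$ vectors. Write the integers $0,\dots,m$ with $n$ digits in base $\beta=\lceil(m+1)^{1/n}\rceil$. Then $t_i^s\le x_i$ if and only if there is a position $j_i$ before which $t_i^s$ and $x_i+1$ agree, and at which $t_i^s$ has the smaller digit. This position is unique.

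For each of the $n^n$ choices of $(j_1,\dots,j_n)$, group the vectors by the digits preceding these positions. Store the nonempty groups in a trie of constant depth whose nodes are arrays of length $\beta$. For each group and each $n$-tuple of digits, tabulate the weight of the members whose digits at the chosen positions are all smaller than those of the tuple. By prefix sums, a table takes $O(\beta^n)=O(m)$ time. There are $O(m)$ tables, and $F(x)$ is a sum of at most $n^n$ entries. □

### 3.2. Main Stage

Write $x=(y,z)$, with $y\in[m]^\ell$ and $z\in[m]^r$, and split the cost accordingly as $c(y)+c(z)$. For a power of two $b\le m$, partition $[m]^\ell$ into a grid of $(m/b)^\ell$ *cubes* of side $b$. Denote the least and greatest points of a cube $U$ by $u$ and $\bar u$. If $U$ precedes $U'$ on a diagonal of this grid, then $\bar u\le u'$. Define

$$
T(U,z)=\{y\in U:F(y,z)\ge Q\},\qquad f(U,z)=\min\{c(y):y\in T(U,z)\},
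$$

where $\min\emptyset=\infty$.

A scenario is *pending* in $U$ if the vector of its first $\ell$ levels is at most $\bar u$ but not at most $u$. Let $P(U)$ be the set of pending scenarios. Each of them has $u_i<t_i^s\le\bar u_i$ for some $i\le\ell$, so $|P(U)|<\ell b$. For $y\in U$,

$$
F(y,z)=F(u,z)+\sum_{s\in P(U):\,t^s\le(y,z)}p_s. \tag{4}
$$

The *key* of $z$ in $U$ is the pair $(w,q)$ given by

$$
w_j=|\{s\in P(U):t^s_{\ell+j}\le z_j\}|\quad(j=1,\dots,r),\qquad q=Q-F(u,z).
$$

Note that $w\in[\ell b]^r$.

PROPOSITION 3.3: Let $z$ and $z'$ have keys $(w,q)$ and $(w',q')$ in $U$.

(i) If $w=w'$ and $q\ge q'$, then $T(U,z)\subseteq T(U,z')$. In particular, the key determines $f(U,z)$.

(ii) If $w$ strictly precedes $w'$ on a diagonal, then $q\ge q'$ and $T(U,z)\subseteq T(U,z')$.

PROOF: The number $w_j$ determines which pending scenarios satisfy $t^s_{\ell+j}\le z_j$. Hence the sum in (4) depends only on $y$ and $w$. The point $y$ belongs to $T(U,z)$ exactly when this sum is at least $q$, which proves (i). In (ii), $w_j<w'_j$ forces $z_j<z'_j$ for every $j$. Both conclusions follow from the monotonicity of $F$. □

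Call a pair $(U,z)$ *critical* if $F(u,z)<Q\le F(\bar u,z)$. For other pairs $f(U,z)$ is immediate: it is $c(u)$ if $F(u,z)\ge Q$, and $\infty$ if $F(\bar u,z)<Q$.

EXAMPLE 1: Let $n=4$, let all weights be $1$, and let $U=\{2,3\}\times\{0,1\}$. Suppose the pending level vectors are $(3,0,5,2)$ and $(0,1,1,6)$. Then $w$ records the position of $z_1$ relative to $1$ and $5$, and that of $z_2$ relative to $2$ and $6$. A critical pair has $q\in\{1,2\}$. The $m^2$ choices of $z$ therefore give at most $18$ nontrivial subproblems on $U$, however large $m$ is.

**The Integer-Algorithm.** The cubes of all sizes form a tree, in which a cube of side $b>1$ has $2^\ell$ children of side $b/2$. Each cube $U$ receives a list $L(U)$ of points $z$ for which $f(U,z)$ is required. The root $[m]^\ell$ receives all of $[m]^r$.

1. Go down the tree. Among the $z\in L(U)$ for which $(U,z)$ is critical, choose one representative of each key. These representatives form the list of every child of $U$. Cubes of side $1$ have no critical pairs.
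2. Go up the tree. For a representative $z$, compute $f(U,z)$ as the minimum of $f(U',z)$ over the children $U'$. Copy this value to the other members of $L(U)$ with the same key.
3. Return the minimum of $f([m]^\ell,z)+c(z)$ over all $z$.

Correctness follows from Proposition 3.3(i).

With arbitrary weights, all keys may be different. The second algorithm relies instead on the inclusions in Proposition 3.3.

**The General-Algorithm.** Use only cubes of side $b$, where $b$ is the largest power of two not exceeding $m^{(r-1)/(n-2)}$.

1. For each $z$ and each diagonal of cubes, find by binary search the first cube $U$ with $F(\bar u,z)\ge Q$. If there is one, put $z$ in $L(U)$.
2. Divide each list $L(U)$ into groups according to the diagonal containing $w$. Sort each group by increasing $w$, breaking ties by decreasing $q$.
3. For each sorted group $z^1,z^2,\dots$ and each $y\in U$, find by binary search the least $j$ with $F(y,z^j)\ge Q$. If there is one, assign $y$ to $j$. Compute the values $f(U,z^j)$ as running minima of $c(y)$ over the points assigned to $1,\dots,j$.
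4. Return the minimum of $f(U,z)+c(z)$ over all $U$ and all $z\in L(U)$.

PROPOSITION 3.4: The General-Algorithm solves (3).

PROOF: By Proposition 3.3, $T(U,z^1)\subseteq T(U,z^2)\subseteq\cdots$ in each group, so Step 3 is valid. Every value compared in Step 4 is the cost of a feasible point.

Let $(y,z)$ be optimal, with $y$ in the cube $U'$. Step 1 puts $z$ in $L(U)$ for a cube $U$ that equals $U'$ or precedes it on its diagonal. In the first case $y\in T(U,z)$. In the second, $\bar u\in T(U,z)$ and $\bar u\le y$. In both cases $f(U,z)\le c(y)$. □

In either algorithm, an optimal point is recovered by recording where the minima are attained.

### 3.3. Complexity Analysis

THEOREM 3.5: For fixed $n\ge3$, the MKP can be solved

(i) in $O(|S|+k^{e(n)}\log k)$ time for arbitrary positive weights;

(ii) in $O(|S|+k^r\Delta^\lambda\log k)$ time for integer weights not exceeding $\Delta$.

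In particular, equal weights take $O(|S|+k^{\lceil n/2\rceil}\log k)$ time.

PROOF: Since $r\ge2$, the preliminary stage fits within both bounds.

(i) Consider the General-Algorithm. Finding and sorting all the sets $P(U)$ takes $O((m/b)^\ell b\log m)=O(m^\ell\log m)$ time. Each key is then found by binary search. By (2), Steps 1, 2 and 4 and the running minima take

$$O\big(m^r(m/b)^{\ell-1}\log m\big)$$

time. Again by (2), each cube has $O(b^{r-1})$ groups. Assigning the points in Step 3 therefore takes

$$O\big((m/b)^\ell\, b^{r-1}\,b^\ell\log m\big)=O(m^\ell b^{r-1}\log m)$$

time. With our choice of $b$, the two exponents of $m$ are $r+(\ell-1)^2/(n-2)$ and $\ell+(r-1)^2/(n-2)$. Both equal $e(n)$.

(ii) If $\Delta\ge k^\rho$, use (i). Otherwise use the Integer-Algorithm. We bound the total number of representatives in cubes of side $b$ in two ways.

For a fixed $z$, each diagonal of cubes contains at most one $U$ with $(U,z)$ critical. Hence the number of representatives is $O(X)$, where

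$$X=m^r(m/b)^{\ell-1}.$$

For a fixed $U$, equation (4) shows that a critical pair has an integer $q$ with $1\le q<\Delta\ell b$. Sort the keys of the representatives whose $w$ lies on a given diagonal by increasing $w$, and then by decreasing $q$. By Proposition 3.3(ii), $w$ never decreases and $q$ never increases along this sequence. The sequence therefore has at most $\ell b+\Delta\ell b$ members. There are $O(b^{r-1})$ diagonals and $(m/b)^\ell$ cubes, so the number of representatives is also $O(Y)$, where

$$Y=\Delta m^r(m/b)^{\ell-r}.$$

Since $0\le\lambda\le1$ and $(1-\lambda)(\ell-1)+\lambda(\ell-r)=0$,

$$\min\{X,Y\}\le X^{1-\lambda}Y^\lambda=m^r\Delta^\lambda.$$

Thus the lists at each depth of the tree have total length $O(m^r\Delta^\lambda)$.

It remains to process each depth in time proportional to this bound. Keep $P(U)$ sorted in each of the last $r$ coordinates. A child $U'$ has $P(U')\subseteq P(U)$. In $O(b)$ time we obtain its sorted lists, together with tables converting each $w_j$ from $U$ to $U'$. This costs $O(m^\ell)$ per depth, after which each key takes constant time. The critical triples $(U,w,q)$ consist of a constant number of integers bounded by a polynomial in $m$. One radix sort in base $m$ per depth therefore finds the representatives. There are $O(\log m)$ depths. □

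## 4. THE LOWER BOUND

A *pattern* consists of the set $S$, the weights, the threshold $Q$, and $n$ linear orders on $S$. Real demand vectors are *consistent* with the pattern if $a_i^s$ is nondecreasing along the $i$th order, for every $i$.

A *pure dynamic program* for a pattern is a fixed sequence of steps. Each step computes one of the following:

- a linear form in the demands $a_i^s$ with integer coefficients, possibly negative;
- the sum of two earlier values;
- the minimum of two earlier values.

The last value must equal the optimum of the MKP for all consistent demands. The *size* of the program is its number of steps. The program may depend on the pattern in any way, so all computation on weights and ranks is free.

This is the $(\min,+)$ circuit model of [11, 12] with more general inputs. It includes enumeration of $p$-efficient points and shortest-path computations in decision diagrams built from the pattern. It does not include branching on the values of the demands, as in branch and bound.

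Both algorithms of Section 3 yield pure dynamic programs. Their lists, keys and searches depend only on the pattern, and so does the occurrence of infinite values, which can be omitted. The sizes are $O(k^{e(n)}\log k)$ and $O(k^r\Delta^\lambda\log k)$. The next theorem matches these exponents and uses no complexity assumption.

THEOREM 4.1: Fix $n\ge3$, $0\le\delta\le\rho$ and $\varepsilon>0$. For every sufficiently large $k$ there is a pattern with at most $k$ scenarios, and with integer weights not exceeding $k^\delta$, for which every pure dynamic program has size at least $k^{r+\lambda\delta-\varepsilon}$.

The proof is in the Appendix. It constructs an instance with many optimal solutions, of which each step of a program can account for only a few. Unit-weight scenarios restrict how the leading digits of different coordinates can be combined. Larger weights impose one more equation on the optimal solutions, which restricts the combinations further.

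Theorem 4.1 and the two upper bounds give the following answer to our question.

COROLLARY 4.2: Fix $n\ge3$ and $\delta\ge0$. Among patterns in which at most $k$ scenarios can be omitted and the weights are integers not exceeding $k^\delta$, the worst-case size of a smallest pure dynamic program is

$$k^{\,r+\lambda\min\{\delta,\rho\}+o(1)}.$$

For equal weights it is $k^{\lceil n/2\rceil+o(1)}$, and for unrestricted positive weights it is $k^{e(n)+o(1)}$. These two exponents differ for every $n\ge4$.

## 5. THE TWO-PERIOD MODEL AND ENCLOSING BOXES

In the two-period supply model of [14], let $S^1$ and $S^2$ be the scenario sets of the two periods. Theorem 5.1 and Proposition 5.3 of [14] obtain the optimal total stocks from $1+|S^1|$ MKPs. One is on $S^1$. The others are on $S^2$, one for each first-period scenario, with the conditional probabilities as weights. Applying Theorem 3.5 to each of them gives the following bound.

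COROLLARY 5.1: Fix $n\ge3$, and suppose that at most $k$ scenarios of positive weight can be omitted in each of these MKPs. Then the two-period model can be solved in $O(|S^1|(|S^2|+k^{e(n)}\log k))$ time. If the first-period distribution and all conditional distributions are uniform on their supports, $e(n)$ can be replaced by $\lceil n/2\rceil$.

Next, map each point $a\in\mathbb R^d$ to $(a,-a)\in\mathbb R^{2d}$. The MKP objective becomes the sum of the side lengths of the bounding box of the selected points. Theorem 3.5 with $n=2d$ then extends the planar perimeter bound of [6].

COROLLARY 5.2: For fixed $d\ge2$, an axis-parallel box that contains all but at most $k$ of $N$ points in $\mathbb R^d$ and has minimum sum of side lengths can be found in $O(N+k^d\log k)$ time.

For comparison, enumerating $2d-4$ facets and applying the planar algorithm gives the exponent $2d-2$.

## 6. SUMMARY AND CONCLUSIONS

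For every fixed $n\ge4$, the MKP can be solved with a smaller exponent than enumeration gives. The exponent is about $n/2$ for equal probabilities and about $3n/4$ for arbitrary ones. For pure dynamic programs both values are optimal, as is the linear transition between them. The algorithms use only the monotonicity of the functions $c_i$, so they also handle any separable nondecreasing stocking cost.

The results are asymptotic in $k$. The constants grow rapidly with $n$, and we make no claim about the small values of $k$ tested in [14]. The lower bound also does not cover all algorithms. Algebraic methods beat the $(\min,+)$ circuit bound for all-pairs shortest paths [1], and it remains open whether unequal probabilities raise the exponent when such methods are allowed.

## APPENDIX

We prove Theorem 4.1. Fix an integer $h\ge2$ with $7n/(h+1)<\varepsilon$. Implied constants may now depend on $h$ as well as $n$. For large $k$, put

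$$
N=\lfloor k^{1/(h+1)}\rfloor,\qquad m=N^h,\qquad M=N^{h+1},\qquad \Gamma=2\lceil M^\delta\rceil.
$$

Then $M\le k$ and $M=\Theta(k)$. Write the members of $[m]$ with $h$ digits in base $N$. For $0\le d\le h$, the *$d$-prefix* of $t$ is $\pi_d(t)=\lfloor t/N^{h-d}\rfloor$. For $x\in[m]^n$, let $\sigma_d(x)=\sum_i\pi_d(x_i)$. In particular, $\sigma_h(x)=\sum_i x_i$.

We first construct the set that will be the set of optimal solutions.

LEMMA A1: For large $N$ there are sets $E_{ij}^d\subseteq[N^d]\times[N^{h-d}]$, for $i\ne j$ and $0\le d\le h$, with the following properties. None of them contains a product of two $N$-element sets. Moreover, the set $\mathcal F_0$ of points $x\in[m]^n$ satisfying

$$
\sigma_d(x)=N^d-1\quad\text{for all }d, \tag{5}
$$

$$
(\pi_d(x_i),\pi_{h-d}(x_j))\in E_{ij}^d\quad\text{for all }d\text{ and }i\ne j, \tag{6}
$$

has $\Omega(m^{n-1})$ members.

PROOF: Equations (5) say that, in each digit position, the $n$ digits sum to $N-1$. They have $\binom{N+n-2}{n-1}^h=\Theta(m^{n-1})$ solutions.

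Include each pair in each $E_{ij}^d$ independently with probability $1/2$. A solution of (5) satisfies (6) with the constant probability $\eta=2^{-n(n-1)(h+1)}$. Hence, with probability at least $\eta/2$, a fraction at least $\eta/2$ of the solutions do so. The probability that a forbidden product occurs is at most $n^2(h+1)m^{2N}2^{-N^2}$, which tends to zero. □

Let $I\subseteq\{1,\dots,n\}$ be nonempty and let $0\le d\le h$. An *$(I,d)$-slice* is the set of all points of $[m]^I$ with a prescribed $d$-prefix in each coordinate and a prescribed sum of coordinates. It has at most $N^{(|I|-1)(h-d)}$ points.

LEMMA A2: For large $N$ there are functions $\gamma_1,\dots,\gamma_n:[m]\to[\Gamma]$ such that, on every $(I,d)$-slice $Z$, each value of $\sum_{i\in I}\gamma_i(x_i)$ is taken at most $N^n\lceil|Z|/M^\delta\rceil$ times.

PROOF: Divide each slice $Z$ into at most $\lceil|Z|/M^\delta\rceil$ pieces of size at most $\Gamma/2$. Then choose all values $\gamma_i(t)$ independently and uniformly.

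Suppose that $N^n$ points of a piece give the same value $g$. Some coordinate takes at least $N$ different values on these points, so $N$ of them are pairwise different in one coordinate. For $N$ fixed points that are pairwise different in coordinate $i$, the probability that all give $g$ is at most $\Gamma^{-N}$. This follows by conditioning on the functions other than $\gamma_i$.

Thus a given piece and value fail with probability at most $(\Gamma/2)^N\Gamma^{-N}=2^{-N}$. The number of pieces and values is polynomial in $N$. □

Write $\gamma(x)=\sum_i\gamma_i(x_i)\in[n\Gamma]$. Let $g$ be the most frequent value of $\gamma$ on $\mathcal F_0$, and put $\mathcal F=\{x\in\mathcal F_0:\gamma(x)=g\}$. Then

$$
|\mathcal F|=\Omega(m^{n-1}/M^\delta)=\Omega(M^{n-1-\delta}N^{-n}). \tag{7}
$$

Define the strictly increasing costs $c_i^0(t)=n\Gamma t+\gamma_i(t)$. In the next lemma several scenarios may share a level. The function $F$ is defined from the level vectors as in Section 3.

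LEMMA A3: There are $O(m)$ scenarios with level vectors in $[m]^n$ and positive integer weights at most $M^\delta$, and a threshold $Q>0$, such that $\mathcal F$ is exactly the set of optimal solutions of (3) with costs $c^0$.

PROOF: We use two families of scenarios.

For the first family, fix $d$ and an ordered pair $(i,j)$, allowing $i=j$. For $(\alpha,\beta)\in[N^d]\times[N^{h-d}]$, let $\chi(\alpha,\beta)=1$ if $i\ne j$ and $(\alpha,\beta)\notin E_{ij}^d$, and let $\chi(\alpha,\beta)=0$ otherwise. Set

$$H(\alpha,\beta)=2(\alpha+1)(\beta+1)-\chi(\alpha,\beta),$$

and set $H=0$ when an argument is $-1$. The number

$$H(\alpha,\beta)-H(\alpha-1,\beta)-H(\alpha,\beta-1)+H(\alpha-1,\beta-1)$$

belongs to $\{0,\dots,4\}$. Create this many scenarios of weight $1$. Their level vector is the least $t\in[m]^n$ with $t_i\ge\alpha N^{h-d}$ and $t_j\ge\beta N^d$.

By telescoping over $(\alpha,\beta)$, these scenarios contribute $H(\pi_d(x_i),\pi_{h-d}(x_j))$ to $F(x)$. Taken over all $d,i,j$, the family has at most $4n^2(h+1)m$ members and contributes

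$$
F_1(x)=2\sum_{d=0}^h(\sigma_d(x)+n)(\sigma_{h-d}(x)+n)-\operatorname{viol}(x),
$$

where $\operatorname{viol}(x)$ is the number of conditions in (6) that $x$ violates. Put

$$Q_1=2\sum_{d=0}^h(N^d-1+n)(N^{h-d}-1+n).$$

If $\sigma_h(x)\le m-1$, then $\sigma_d(x)\le N^d-1$ for every $d$. In that case $F_1(x)\le Q_1$, with equality exactly when $x\in\mathcal F_0$.

For the second family, take each $i$ and each $1\le t<m$. Place total weight $c_i^0(t)-c_i^0(t-1)$ on the level vector with $t$ in coordinate $i$ and $0$ elsewhere. This weight is a positive integer at most $(n+1)\Gamma\le4(n+1)\lfloor M^\delta\rfloor$. It can therefore be divided among at most $4(n+1)$ scenarios of integer weight at most $M^\delta$. This family contributes $F_2(x)=c^0(x)-c^0(0)$.

Let $B=n\Gamma(m-1)+g$ and $Q=Q_1+B-c^0(0)$. Suppose that $c^0(x)\le B$. Since $g<n\Gamma$, we have $\sigma_h(x)\le m-1$. Hence $F(x)=F_1(x)+F_2(x)\le Q$, with equality exactly when $x\in\mathcal F_0$ and $c^0(x)=B$, that is, when $x\in\mathcal F$. Thus the feasible points of cost at most $B$ are those of the nonempty set $\mathcal F$, and all have cost $B$. Finally, $Q\ge Q_1>0$. □

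Form a pattern from these scenarios by ordering them by level in each coordinate, breaking ties arbitrarily. For large $N$ it has at most $M\le k$ scenarios. For any nondecreasing functions $c_i:[m]\to\mathbb R$, the demands $a_i^s=c_i(t_i^s)$ are consistent with the pattern, and the optimum of the MKP is (3).

Identify $x\in[m]^n$ with the $n\times m$ zero-one matrix whose $i$th row is the unit vector indexed by $x_i$. Then $c(x)=\langle x,c\rangle$. For sets of matrices, write $V+W=\{v+w:v\in V,\ w\in W\}$. The next lemma is a version of the lower-envelope argument of [11].

LEMMA A4: Suppose the pattern has a pure dynamic program of size $L$. Then there are nonempty finite sets $V_1,\dots,V_L$ of integer matrices, with $V_L=\mathcal F$, each of which is a singleton, or the sum or union of two (possibly equal) earlier sets.

PROOF: Substitute $a_i^s=c_i(t_i^s)$. Step $j$ then computes $\min\{\langle v,c\rangle:v\in D_j\}$ for a finite set $D_j$ of integer matrices. Linear forms give singletons, additions give sums, and minima give unions.

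Let $V_j$ consist of the members of $D_j$ that minimize $\langle v,c^0\rangle$. At an addition, $V_j$ is the sum of the two corresponding earlier sets. At a minimum, it is one of them or their union.

Since each $c_i^0$ is strictly increasing, the program is correct for all $c$ near $c^0$. Taking the one-sided derivative at $c^0$ in an arbitrary direction $c'$, and using Lemma A3, gives

$$\min_{v\in V_L}\langle v,c'\rangle=\min_{x\in\mathcal F}\langle x,c'\rangle.$$

Thus $V_L$ and $\mathcal F$ have the same convex hull. The members of $\mathcal F$ are zero-one matrices, so they are all vertices of this hull and are its only integer points. Hence $V_L=\mathcal F$. □

Call a nonempty set $V$ of integer matrices a *part* if $V+\{w\}\subseteq\mathcal F$ for some $w$. Let $I(V)$ be the set of rows on which $V$ is not constant. If two members of $V$ differ in row $i$, their difference in that row is a difference of two distinct unit vectors. It determines both unit vectors, and therefore determines row $i$ of $w$. This has two consequences.

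- The projection $R(V)\subseteq[m]^{I(V)}$ of $V+\{w\}$ does not depend on $w$, and $|R(V)|=|V|$.
- If $V+W\subseteq\mathcal F$, then $I(V)$ and $I(W)$ are disjoint, and every member of $R(V)\times R(W)$ extends to a point of $\mathcal F$.

For a part with $|V|>1$, let $d(V)$ be the largest $d\le h$ such that, in every coordinate of $I(V)$, the points of $R(V)$ have fewer than $N$ different $d$-prefixes. The value $d=0$ always qualifies. Define

$$
\nu(V)=|I(V)|-1,\qquad \varphi(V)=\frac{h-d(V)}{h+1},\qquad \mu(V)=\nu(V)\varphi(V).
$$

For singletons put $\nu=\varphi=\mu=0$. All these quantities are invariant under translation.

LEMMA A5: (i) Every part satisfies $|V|\le2N^{2n}M^{(\mu(V)-\delta)^+}$.

(ii) If $V+W\subseteq\mathcal F$, then $\varphi(V)+\varphi(W)\le1$.

PROOF: Both claims are immediate for singletons, so assume there are none. Put $I=I(V)$.

(i) The functions $\sigma_h$ and $\gamma$ are constant on $\mathcal F$, and the coordinates outside $I$ are constant on $V+\{w\}$. Therefore $\sum_{i\in I}x_i$ and $\sum_{i\in I}\gamma_i(x_i)$ are constant on $R(V)$. It follows that $R(V)$ is contained in at most $N^n$ $(I,d(V))$-slices, each of size at most $M^{\mu(V)}$. By Lemma A2, each of them contains at most $N^n\lceil M^{\mu(V)-\delta}\rceil$ points of $R(V)$.

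(ii) Otherwise $d(V)+d(W)\le h-2$. Put $d=d(V)+1$, so that $h-d>d(W)$. Some coordinate $i\in I(V)$ has at least $N$ different $d$-prefixes on $R(V)$. Some coordinate $j\in I(W)$ has at least $N$ different $(h-d)$-prefixes on $R(W)$. Every combination of these prefixes occurs in $\mathcal F$. By (6), $E_{ij}^d$ then contains a product of two $N$-element sets, contrary to Lemma A1. □

Put $\kappa=\ell-1-\lambda\delta$. From (1), $\ell-1-\lambda\rho=\rho$, so $\kappa\ge\rho\ge\delta$. Call a part $V$ *small* if

$$
\mu(V)\le\delta,\qquad\text{or}\qquad \nu(V)\le\ell-1\ \text{ and }\ \mu(V)\le\kappa.
$$

Singletons are small.

LEMMA A6: (i) If $V+W\subseteq\mathcal F$, then $V$ or $W$ is small.

(ii) If $W_1,W_2,W_3$ are small and $W_1+W_2+W_3\subseteq\mathcal F$, then

$$|W_1+W_2+W_3|\le8N^{6n}M^{\kappa-\delta}.$$

PROOF: (i) Suppose neither is small, and assume $\nu=\nu(V)\le\nu(W)$. Both numbers are positive. Since $I(V)$ and $I(W)$ are disjoint, $\nu+\nu(W)\le n-2$, and so $\nu\le\ell-1$. Thus $\mu(V)>\kappa$ and $\mu(W)>\delta$. By Lemma A5(ii),

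$$
1\ge\varphi(V)+\varphi(W)>\frac{\kappa}{\nu}+\frac{\delta}{n-2-\nu}.
$$

Because $\kappa\ge\delta$, the last expression is nonincreasing in $\nu$ for $0<\nu\le(n-2)/2$. It is therefore at least $\kappa/(\ell-1)+\delta/(r-1)=1$, a contradiction.

(ii) Write $\nu_j,\varphi_j,\mu_j$ for the parameters of $W_j$, and let $J=\{j:\mu_j>\delta\}$. By Lemma A5(i), it suffices to show that

$$
\sum_{j\in J}(\mu_j-\delta)\le\kappa-\delta. \tag{8}
$$

Each $j\in J$ has $\nu_j\le\ell-1$ and $\mu_j\le\kappa$. This proves (8) when $|J|\le1$.

Suppose $|J|\ge2$. Then $\sum_{j\in J}\nu_j\le2(\ell-1)$. For $|J|=2$ this is immediate. For $|J|=3$, the sets $I(W_j)$ are pairwise disjoint, so the sum is at most $n-3\le2(\ell-1)$. Number the parts so that $\varphi_1\ge\varphi_2$ are the two largest values of $\varphi_j$ with $j\in J$. Lemma A5(ii), applied after a translation, gives $\varphi_1+\varphi_2\le1$. Hence

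$$
\sum_{j\in J}\mu_j\le\nu_1\varphi_1+(2\ell-2-\nu_1)\varphi_2\le(\ell-1)(\varphi_1+\varphi_2)\le\ell-1.
$$

The left side of (8) is therefore at most $\ell-1-2\delta$. This is at most $\kappa-\delta$, since $\lambda\le1$. □

PROOF OF THEOREM 4.1: Take a pure dynamic program of size $L$ for our pattern, and let $V_1,\dots,V_L$ be as in Lemma A4. We claim that $\mathcal F$ is covered by at most $2L$ sums of the kind bounded in Lemma A6(ii). If $\mathcal F$ is small, then $\mathcal F+\{0\}+\{0\}$ is such a cover. Assume that it is not, and put

$$C_j=\{w:V_j+\{w\}\subseteq\mathcal F\}.$$

Given $x\in\mathcal F$, walk backwards through the program from step $L$, maintaining that $V_j$ is not small and that $x\in V_j+C_j$. At each such step, $C_j$ is small by Lemma A6(i), and $V_j$ is not a singleton. There are two cases.

- Suppose $V_j=V_{j'}+V_{j''}$. If both summands are small, stop; then $x\in V_{j'}+V_{j''}+C_j\subseteq\mathcal F$. Otherwise move to a summand that is not small, say $V_{j'}$. The invariant is preserved because $V_{j''}+C_j\subseteq C_{j'}$.
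- Suppose $V_j=V_{j'}\cup V_{j''}$, with $x\in V_{j'}+C_j$, say. If $V_{j'}$ is small, stop; then $x\in V_{j'}+C_j+\{0\}\subseteq\mathcal F$. Otherwise move to $j'$. The invariant is preserved because $C_j\subseteq C_{j'}$.

The index decreases at each move, so the walk stops. Each step of the program supplies at most two sums, which proves the claim.

By (7) and Lemma A6(ii),

$$
L\ge\frac{|\mathcal F|}{16N^{6n}M^{\kappa-\delta}}
=\Omega\big(M^{n-1-\kappa}N^{-7n}\big)
=\Omega\big(k^{\,r+\lambda\delta-7n/(h+1)}\big).
$$

Since $7n/(h+1)<\varepsilon$, this exceeds $k^{r+\lambda\delta-\varepsilon}$ for all sufficiently large $k$. □
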